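\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\oH}{\overline{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\medskip\par\noindent{\bf Proof.}\ }
\newcommand{\proofof}[1]{\medskip\par\noindent{\bf Proof of #1.}\ }
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\allowdisplaybreaks

\begin{document}
\title{On-line learning of quantizers against an adaptive source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero-delay lossy coding is an on-line learning problem in which one party
sees the data, another makes the decisions, and every bit of side
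information passed between them takes up a round. For a source sequence
fixed in advance, the regret per round with respect to the best scalar
quantizer can be made of order $n^{-1/2}$, up to logarithmic factors. Here
the optimal rate is determined for an adaptive (non-oblivious) source, which
may react to all earlier channel symbols and reproductions. A
polynomial-time scheme is given whose regret per round, under squared error
on $[0,1]$, is of order $n^{-4/9}$ up to logarithmic factors. A matching
lower bound is proved for two-level quantizers. For an arbitrary class of $N$
scalar codes the scheme has rate $\sqrt{N/n}$ up to logarithmic factors, and
the dependence on $N$ cannot be improved in general. These results use common
randomization that is hidden from the source. If the random numbers are
disclosed after each round, the optimal rate is shown to be $n^{-1/3}$. The
scheme combines an exponentially weighted forecaster whose regret decreases
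with its own movement on every time scale, and a method of sampling from this
forecaster remotely that reveals nothing about future decisions.
\end{abstract}

\noindent{\bf Index Terms:} On-line learning, non-oblivious adversary,
limited communication, zero-delay lossy coding, minimax regret.

\section{Introduction}

In prediction with expert advice, a forecaster repeatedly selects one of $N$
experts and tries to lose little more than the best of them. When all losses
are observed, it makes no difference whether they are fixed in advance or
chosen in reaction to the forecaster's earlier decisions: exponential
weighting has regret $O(\sqrt{\ln N/n})$ per round in both cases
\cite{CeLu06}. The matter is less clear when the losses are seen in one place
and the decisions are made in another, so that feedback has to be paid for.

The classical example is zero-delay lossy coding of individual sequences. In
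each round an encoder sees a source symbol and sends one of $M$ channel
symbols, from which a decoder must immediately produce a reproduction. The
experts are the $M$-level quantizers. The encoder knows how well each of them
has done, but it can tell the decoder only by using channel symbols that are
needed for the source itself.

The problem was introduced by Linder and Lugosi \cite{LiLu01}, who obtained
normalized regret (or distortion redundancy) $O(n^{-1/5}\ln n)$. Weissman and
Merhav \cite{WeMe02} improved this to $O(n^{-1/3}\ln n)$. Gy\"orgy, Linder,
and Lugosi \cite{GyLiLu04} gave an efficient implementation and a lower bound
of order $n^{-1/2}$. Noisy channels and side information were treated by
Matloub and Weissman \cite{MaWe06} and Reani and Merhav \cite{ReMe09}. Finally,
Gy\"orgy and Neu \cite{GyNe14} reached $O(n^{-1/2}\ln n)$ by adapting the
shrinking dartboard algorithm of Geulen, V\"ocking, and Winkler
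\cite{GeVoWi10}.

These results concern a sequence that is fixed before coding starts. Zero
delay matters most in closed loops, however, where the reproductions affect
what the source does next. The schemes of \cite{WeMe02,GyNe14} save
communication by keeping one quantizer for many rounds, and a source that has
identified this quantizer can feed it its worst input. More generally, no
forecaster that switches rarely has vanishing regret against an adaptive
adversary (see Altschuler and Talwar \cite{AlTa18}). The natural repair is to
draw a new quantizer in every round from a distribution that is updated
rarely. With $m$ updates the normalized regret is of order $m^{-1/2}$, as in
label efficient prediction \cite{CeLuSt05} and switching-constrained convex
optimization \cite{ChYuLaKa20}. Adding the cost $m/n$ of the updates leads
back to $n^{-1/3}$. To our knowledge, it has remained open whether any better
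rate is possible for adaptive sources.

In this paper we determine the optimal exponents. For scalar quantization on
$[0,1]$ they are as follows, with logarithmic factors omitted. The new upper
bounds hold for every fixed $M$, and the new lower bounds are proved for
$M=2$.
\begin{center}
\begin{tabular}{lcl}
source & normalized regret & \\ \hline
fixed in advance & $n^{-1/2}$ & \cite{GyLiLu04,GyNe14}\\
adaptive, randomization hidden & $n^{-4/9}$ &
Theorems \ref{th:scalar} and \ref{th:lower}\\
adaptive, past randomization disclosed & $n^{-1/3}$ &
Theorems \ref{th:public} and \ref{th:lower}
\end{tabular}
\end{center}
For a finite source alphabet, or a finite class of codes, hidden
randomization restores the rate $n^{-1/2}$. The dependence on the number $N$
of codes then becomes $\sqrt N$ in the worst case, whereas it is logarithmic
for fixed sequences.

Our scheme has two ingredients, and neither depends on the experts being
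quantizers. The first is a variant of exponential weighting whose regret bound
contains a \emph{negative} term proportional to its movement on all dyadic
time scales. This term pays for the communication. The second is a secret tape
of pre-sampled future decisions, of which the next $b$ entries are revised
about once every $b$ rounds.

Several known tools enter. The analysis of the forecaster uses the mix loss
(see de Rooij \emph{et al.}\ \cite{RoErGrKo14}). The rule for keeping or
redrawing part of the tape is the dartboard step of \cite{GeVoWi10,GyNe14},
applied to product distributions. New samples are described by their position
in a shared list, as in Harsha \emph{et al.}\ \cite{HaJaMcRa10}. The lower
bound uses an estimate of the variation of posteriors that is familiar from
repeated games with incomplete information \cite{AuMa95}. Hiding internal
randomness from an adaptive input is a known theme in streaming
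\cite{HaKaMaMaSt20} and in memory-bounded prediction \cite{PeRu23}, and
trade-offs between regret and communication in a different, multi-site model
are studied in \cite{KaLiRa12}.

The coding problem is defined in Section~\ref{sec:problem} and the adaptive
models in Section~\ref{sec:adaptive}. Section~\ref{sec:scheme} contains the
scheme and its analysis, which are applied to scalar quantizers in
Section~\ref{sec:scalar}. Public randomization is treated in
Section~\ref{sec:public}, and the lower bounds are proved in
Section~\ref{sec:lower}.

\section{The zero-delay coding problem}
\label{sec:problem}

Let $\rho:\mathcal X\times\widehat{\mathcal X}\to[0,1]$ be a distortion
measure and let $\{0,\ldots,M-1\}$, $M\ge2$, be the channel alphabet. The
encoder and the decoder share independent uniform random variables
$U_0,U_1,\ldots$. In round $t=0,\ldots,n-1$ the source emits
$x_t\in\mathcal X$. The encoder sends a channel symbol $y_t$, which is a
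function of $x_0,\ldots,x_t$ and $U_0,\ldots,U_t$. The decoder outputs
$\hat x_t$, which is a function of $y_0,\ldots,y_t$ and $U_0,\ldots,U_t$. The
horizon $n\ge4$ is known.

A \emph{scalar code} is a pair of maps $f:\mathcal X\to\{0,\ldots,M-1\}$ and
$g:\{0,\ldots,M-1\}\to\widehat{\mathcal X}$. Given a class of scalar codes
$(f_i,g_i)$, let $\ell(x)$ be the vector with components
$\rho(x,g_i(f_i(x)))$ and write $\ell_t=\ell(x_t)$. The regret is
\[
\Reg_n=\E\left[\sum_{t=0}^{n-1}\rho(x_t,\hat x_t)
-\inf_i\sum_{t=0}^{n-1}\ell_t(i)\right].
\]
The main example is \emph{scalar quantization}. Here
$\mathcal X=\widehat{\mathcal X}=[0,1]$, $\rho(x,\hat x)=(x-\hat x)^2$, and a
code maps $x$ to the nearest of $M$ given points.

For a finite class of $N\ge2$ codes, let $H(\eps)$ be the binary logarithm of
the size of a fixed $\eps$-net, in the maximum norm, of the convex hull of
$\{\ell(x):x\in\mathcal X\}$. Our bounds are stated in terms of
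\[
\oH(\eps)=1+\sum_{j\ge0}2^{-j}H(2^{-j}\eps).
\]
If the vectors $\ell(x)$ span a space of dimension $d$, one may take
$H(\eps)\le d\log_2(3/\eps)$. Note that $d\le\min\{N,|\mathcal X|\}$.

Throughout, $J=\lceil\log_2n\rceil$, and $\KL$ is the relative entropy in
nats. The letters $c$ and $C$ denote positive absolute constants whose values
may change from line to line.

\section{The adaptive setting}
\label{sec:adaptive}

An \emph{adaptive source} knows the coding scheme and has a private random
variable $V$, independent of $(U_t)$. We consider two models.

In the \emph{hidden model}, $x_t$ is a function of $V$ and of $(y_s,\hat x_s)$,
$s<t$. The source sees everything that the system has transmitted or
produced, but it does not see the common randomization.

In the \emph{public model}, $x_t$ may also depend on $U_0,\ldots,U_{t-1}$.
This corresponds to taking the random numbers from a public beacon.

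In both models the reference codes are evaluated on the sequence that was
actually emitted.

\section{A coding scheme for adaptive sources}
\label{sec:scheme}

In this section the class of codes is finite and the model is the hidden one.
We first describe a forecaster that only the encoder can compute, and then
explain how the decoder is made to follow it.

For $t\ge1$, let $b_t$ be the largest power of two dividing $t$. Given a
parameter $T>0$, put
\[
t^-=t-b_t,\qquad L_t=\sum_{s=t^-}^{t-1}\ell_s,\qquad
\eta_t=\frac1{(2+\log_2b_t)T}.
\]
Let $p_0$ be uniform on the $N$ codes, and define
\begin{equation}\label{eq:p}
p_t(i)\ \propto\ p_{t^-}(i)\,e^{-\eta_tL_t(i)},\qquad
D_t=\KL(p_t\,\|\,p_{t^-}).
\end{equation}
With a constant $\eta_t$ this would be ordinary exponential weighting. Here
the short, recent intervals in the dyadic decomposition of the past get
somewhat more weight than the long ones.

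Fix a power of two $B\le n$ and call its multiples, including $0$,
\emph{checkpoints}. The \emph{window} of round $t$ is
$W_t=\{t,\ldots,t+w_t-1\}$, where $w_t=B$ at checkpoints and $w_t=b_t$
otherwise. The encoder keeps a tape $Z_0,Z_1,\ldots$, where $Z_u$ is the code
to be used in round $u$. In round $t$ it arranges that the cells in $W_t$ hold
independent samples from $p_t$. Usually the old contents can be kept, and then
nothing is transmitted. Otherwise new contents are chosen among candidates
drawn from a distribution $q_t$ that the decoder also knows.

Both steps use the same test. We say that a string $z$ \emph{passes the
$(P,Q,A)$-test} if a fresh coin with success probability
$\min\{1,P(z)/(AQ(z))\}$ succeeds. Put $\delta=2^{-3J}$ and
\[
\gamma_t=b_tD_t+\sqrt{18Jb_tD_t}+\frac{2Jb_t}{T},\qquad
\chi_t=\sum_i\frac{(p_t(i)-q_t(i))^2}{q_t(i)}.
\]
All coins and candidates of round $t$ are generated from $U_t$.

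\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{center}A CODING SCHEME FOR ADAPTIVE SOURCES\end{center}
{\bf Parameters:} $0<\eps\le1/2$, a power of two $B\le n$, and $T\ge2JB$.\\
{\bf Initialization:} Set $q_0=p_0$, fill the tape with a fixed code, and
start with an empty queue. From $U_0$ generate independent uniform headers
$\omega_s\in\{0,1\}^{3J}$, $s\ge0$. In each round $t$:
\begin{itemize}
\item[(a)] If $t>0$ is a checkpoint, choose a point $v_t$ of the
$(\eps B/b_t)$-net within distance $\eps B/b_t$ of $L_t/b_t$, and set
$q_t(i)\propto q_{t^-}(i)e^{-\eta_tb_tv_t(i)}$.
\item[(b)] If $t$ is not a checkpoint, set $q_t=q_{t-1}$ and apply the
$(p_t^{\otimes b_t},p_{t^-}^{\otimes b_t},e^{\gamma_t})$-test to the contents
of $W_t$. If they pass, go to (e).
\item[(c)] Cut $W_t$ into pieces of length
$\nu_t=\min\{w_t,\lceil1/\chi_t\rceil\}$, the last one possibly shorter.
Overwrite each piece, of length $\nu$ say, by the first of a sequence of
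independent candidates from $q_t^{\otimes\nu}$ that passes the
$(p_t^{\otimes\nu},q_t^{\otimes\nu},e^3/\delta)$-test.
\item[(d)] Append a binary message to the queue. It begins with $\omega_s$,
where $s$ is the round in which its transmission will start. It then gives
$t$, $\nu_t$, the index of $v_t$ (if any), and the position of each accepted
candidate. A positive integer $i$ is written in a prefix code using at most
$2\log_2i+1$ bits.
\item[(e)] If the queue is not empty, remove its first bit and send it.
Otherwise send $f_{Z_t}(x_t)$.
\item[(f)] The decoder outputs $g_{Z'_t}(y_t)$, where $Z'$ is its own copy of
the tape. It recognizes the next message by finding $\omega_s$ at position $s$
of the received sequence. Once a message is complete, it applies it to $Z'$.
\end{itemize}
\end{minipage}}
\end{center}

The main result of this section is the following bound.

\begin{theorem}\label{th:main}
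There is an absolute constant $C_0$ such that, with $T=C_0J^3B$, the scheme
satisfies, for every source in the hidden model,
\[
\Reg_n\le C\left(\frac{Jn\oH(\eps)}{B}+J^4B\ln N+J^2n\eps^2\right).
\]
In particular, for a suitable $B$,
\[
\frac1n\Reg_n\le C\left(J^{5/2}\sqrt{\frac{\oH(\eps)\ln N}{n}}
+J^2\eps^2\right).
\]
If the loss vectors span a space of dimension $d$, then $\eps=n^{-1/2}$ gives
$\frac1n\Reg_n\le CJ^3\sqrt{d\ln N/n}$.
\end{theorem}

The proof needs four lemmas. The first shows that the forecaster gains from
its own movement, as measured by $S=\sum_{t=1}^{n-1}D_t$.

\begin{lemma}\label{le:forecaster}
For every sequence of loss vectors in $[0,1]^N$,
\[
\sum_{t=0}^{n-1}\langle p_t,\ell_t\rangle-\min_i\sum_{t=0}^{n-1}\ell_t(i)
\le\frac{n}{8T}+(J+1)T\ln N-TS.
\]
\end{lemma}

\proof Append zero losses until the sequence has length $2^J$. This can only
increase $S$. For $\tau>0$ consider the mix loss
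\[
F_\tau(p,L)=-\tau\ln\sum_ip(i)e^{-L(i)/\tau}
=\min_q\bigl\{\langle q,L\rangle+\tau\KL(q\,\|\,p)\bigr\}.
\]
The minimum is attained at $p'\propto pe^{-L/\tau}$. The first expression
gives
\begin{equation}\label{eq:add}
F_\tau(p,L)+F_\tau(p',L')=F_\tau(p,L+L'),
\end{equation}
and the second gives, for $\tau>T$,
\begin{equation}\label{eq:gap}
F_{\tau-T}(p,L)\le F_\tau(p,L)-T\,\KL(p'\,\|\,p).
\end{equation}
For $0\le j\le J$ let
\[
A_j=\sum_sF_{(j+1)T}\bigl(p_s,\ell_s+\cdots+\ell_{s+2^j-1}\bigr),
\]
where $s$ runs over the multiples of $2^j$ in $[0,2^J)$. For $j<J$ the
intervals in this sum come in pairs $[t^-,t)$, $[t,t+2^j)$ with $b_t=2^j$.
Apply (\ref{eq:gap}) with $\tau=(j+2)T$ to every term. For the first interval
of a pair the minimizer is $p_t$, by (\ref{eq:p}). For the second we drop the
relative entropy. Merging each pair by (\ref{eq:add}), we get
\[
A_j\le A_{j+1}-T\sum_{t:\,b_t=2^j}D_t.
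\]
Hence $A_0\le A_J-TS$. Hoeffding's lemma gives
$A_0\ge\sum_t\langle p_t,\ell_t\rangle-n/(8T)$. Taking a point mass for $q$
gives $A_J\le\min_i\sum_t\ell_t(i)+(J+1)T\ln N$. \qed

The next lemma is the usual property of rejection sampling.

\begin{lemma}\label{le:test}
Suppose that $P\{z:P(z)>AQ(z)\}\le\delta$. Then a string drawn from $Q$ passes
the $(P,Q,A)$-test with probability at least $(1-\delta)/A$. Its law, given
that it passes, is within total variation distance $\delta$ of $P$.
\end{lemma}

\proof The measure $P'=\min\{P,AQ\}$ has mass in $[1-\delta,1]$. The
probability of drawing $z$ and passing is $P'(z)/A$. Both the conditional law
and $P$ dominate $P'$. \qed

We now check that Lemma~\ref{le:test} applies, and bound the quantities that
determine the amount of communication.

\begin{lemma}\label{le:sums}
For every source sequence, all tests in steps (b) and (c) satisfy the
hypothesis of Lemma~\ref{le:test}. Moreover,
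\[
\sum_tw_t\le2Jn,\qquad
\sum_tw_t\chi_t\le32Jn\eps^2+16J^2BS,\qquad
{\sum_t}'\gamma_t\le BS+6J\sqrt{nS}+\frac{4J^2n}{T},
\]
where $\sum'$ omits the checkpoints.
\end{lemma}

\proof Counting the rounds with each value of $b_t$ gives
\begin{equation}\label{eq:window}
\sum_{t\in W_s}w_t=w_s\left(1+\tfrac12\log_2w_s\right)\le JB.
\end{equation}
There are at most $2n/B$ checkpoints, so the first inequality follows.

Consider step (b), and let $\xi=\ln(p_t(i)/p_{t^-}(i))$ with $i$ drawn from
$p_t$. This variable lies in an interval that contains $0$ and has length at
most $b_t/T\le1$. Also $\E\xi=D_t$ and $\E e^{-\xi}=1$. Since
$e^{-x}\ge1-x+x^2/3$ for $|x|\le1$, we have $\E\xi^2\le3D_t$. By Bernstein's
inequality (Lemma~\ref{le:bernstein} in the Appendix), a sum of $b_t$
independent copies of $\xi$ exceeds $\gamma_t$ with probability at most
$e^{-3J}\le\delta$. This is the required hypothesis. The bound on
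$\sum'\gamma_t$ follows from $b_t\le B$, $\sum'b_t\le2Jn$, and the
Cauchy--Schwarz inequality.

Next let $r\le t$ be the last checkpoint. The exponents defining $p_r$ and
$q_r$ are sums of at most $J$ terms, and corresponding terms differ by at most
$\eps B/T\le\eps/(2J)$. After normalization, $|\ln(p_r/q_r)|\le\eps$. The
sequence $t,t^-,(t^-)^-,\ldots$ reaches $r$ in at most $J$ steps. Let $\Pi_t$
be the set of its terms greater than $r$. The intervals $[s^-,s)$,
$s\in\Pi_t$, partition $[r,t)$, so $|\ln(p_t/p_r)|\le B/T\le1/2$. Therefore
$p_t\le eq_t$, and in particular $\chi_t\le e-1$.

In step (c), the likelihood ratio of a piece has mean
$(1+\chi_t)^\nu\le e^{1+\chi_t}\le e^3$ under $p_t^{\otimes\nu}$. Markov's
inequality gives the hypothesis of Lemma~\ref{le:test}.

Finally, the Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$ is a metric and
satisfies $h^2\le\KL$. From $p_t\le eq_t$ we get
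$\chi_t\le(1+\sqrt e)^2h^2(p_t,q_t)\le8h^2(p_t,q_t)$. Since
$h(p_r,q_r)\le e^{\eps/2}-1\le\eps$,
\[
\chi_t\le8\Bigl(\eps+\sum_{s\in\Pi_t}\sqrt{D_s}\Bigr)^2
\le16\eps^2+16J\sum_{s\in\Pi_t}D_s.
\]
If $s\in\Pi_t$ then $t\in W_s$. Multiplying by $w_t$, summing, and using
(\ref{eq:window}) completes the proof. \qed

It is convenient to analyze an \emph{ideal system}, which faces the same
source and differs from the real one in two ways.
\begin{itemize}
\item[(i)] Each string that passes a $(P,Q,A)$-test is \emph{corrected} using
fresh randomness. The correction is a maximal coupling that takes the
conditional law in Lemma~\ref{le:test} to $P$.
\item[(ii)] In round $t$ the decoder uses the code $Z_t$, unless cell $t$ was
overwritten in a step (c) whose message was not completely sent before round
$t$. In that case it uses the content erased by the first such step.
\end{itemize}
Call it a \emph{false header} if $\omega_s$ appears at position $s$ although
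no message starts there. If there is no false header and no correction changes
a string, then rule (ii) describes the real decoder, and the two systems
coincide.

In the ideal system, let $\cF_t$ be generated by $V$, all headers, the final
values of $Z_0,\ldots,Z_{t-1}$, and all messages created and tape contents
erased in rounds $0,\ldots,t$. By induction, $\cF_t$ determines $y_s$ and
$\hat x_s$ for $s<t$, and hence also $x_0,\ldots,x_t$. The following lemma
says that all this information, which includes the presence or absence of
messages, does not help in guessing the tape.

\begin{lemma}\label{le:tape}
Consider the ideal system after steps (a)--(d) of round $t$. Conditionally on
$\cF_t$, the cells $Z_u$ with $u\ge t$ that precede the next checkpoint are
independent, and $Z_u$ has law $p_s$ for the largest $s\le t$ with $u\in W_s$.
In particular, $Z_t$ has law $p_t$.
\end{lemma}

\proof The parameters of steps (a)--(c) depend only on $x_0,\ldots,x_{t-1}$.
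In step (c) the candidates are fresh, and the value of the first one that
passes is independent of its position. After correction, a rewritten window
therefore has law $p_t^{\otimes w_t}$, independently of the message and of the
old tape. This proves the claim at checkpoints.

For other $t$ we use induction. By independence, revealing $Z_{t-1}$ does not
affect the later cells. If $t^-<s<t$ then $W_s\subset[t^-,t)$, while
$W_t\subset W_{t^-}$. So before step (b) the window $W_t$ has law
$p_{t^-}^{\otimes b_t}$ and is independent of the cells after it. The outcome
of the test and the erased contents depend only on this window and a fresh
coin. Thus the later cells keep their law and remain independent of the
window. If the test is passed, the corrected window has law
$p_t^{\otimes b_t}$. If it is failed, the window is rewritten and has the same
law. \qed

\proofof{Theorem~\ref{th:main}} By the proof of Lemma~\ref{le:tape}, every
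string submitted to a $(P,Q,A)$-test in the ideal system has conditional law
$Q$. So each correction changes its string with probability at most $\delta$.
There are at most $\sum_tw_t\le2Jn$ corrections.

To bound the probability of a false header at $s$, run the ideal system with
$\omega_s$ replaced by a fixed string. This run is independent of $\omega_s$,
and it agrees with the original run if no message starts at $s$. The
probability is therefore at most $2^{-3J}=\delta$. Altogether the real and
ideal systems differ with probability at most $3Jn\delta$, and their regrets
differ by at most $6Jn^2\delta\le6$. We work with the ideal system from now
on.

Let $\beta$ be the total length of all messages. In at most $\beta$ rounds the
queue is not empty in step (e). In all other rounds the distortion is
$\ell_t(Z_t)$. Since $\ell_t$ is $\cF_t$-measurable, Lemma~\ref{le:tape} gives
$\E\ell_t(Z_t)=\E\langle p_t,\ell_t\rangle$. By Lemma~\ref{le:forecaster},
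\begin{equation}\label{eq:reg}
\Reg_n\le6+\frac{n}{8T}+(J+1)T\ln N+\E[\beta-TS].
\end{equation}

It remains to bound $\E\beta$. At most $n/(2^jB)$ rounds have $b_t=2^jB$, so
the indices of the points $v_t$ take at most $n\oH(\eps)/B$ bits in total. The
position of an accepted candidate has mean at most $2e^3/\delta$. By Jensen's
inequality it takes at most $CJ$ bits on average. A window has at most
$1+w_t\chi_t$ pieces, so the rest of a message has expected length at most
$CJ(1+w_t\chi_t)$. In a round that is not a checkpoint, a message is created
with conditional probability at most
$1-(1-\delta)e^{-\gamma_t}\le\gamma_t+\delta$. Using Lemma~\ref{le:sums},
\begin{align*}
\E\beta&\le\frac{n\oH(\eps)}B
+CJ\,\E\Bigl[\frac{2n}B+n\delta+{\sum_t}'\gamma_t+\sum_tw_t\chi_t\Bigr]\\
&\le C_1\E\Bigl[\frac{Jn\oH(\eps)}B+J^3BS+J^2\sqrt{nS}
+\frac{J^3n}T+J^2n\eps^2\Bigr],
\end{align*}
where $C_1\ge1$ is an absolute constant. Take $C_0=2C_1$. Then
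\[
C_1J^3BS=\frac{TS}2\qquad\text{and}\qquad
C_1J^2\sqrt{nS}\le\frac{TS}2+\frac{C_1Jn}{4B},
\]
so the terms containing $S$ cancel in (\ref{eq:reg}). This proves the first
statement.

For the second, take $B$ within a factor of two of
$\sqrt{n\oH(\eps)/(J^3\ln N)}$. If this number lies outside $[1,n]$, the claim
follows from $\Reg_n\le n$. The last statement follows from
$\oH(n^{-1/2})\le CdJ$. \qed

\section{Scalar quantizers}
\label{sec:scalar}

For scalar quantization the loss vectors do not lie in a space of bounded
dimension, but their averages have small entropy.

\begin{theorem}\label{th:scalar}
For $M$-level scalar quantization there is a scheme such that, for every
source in the hidden model,
\[
\frac1n\Reg_n\le C\sqrt M\,n^{-4/9}\ln^{7/2}n.
\]
Its expected number of operations on real numbers is polynomial in $n$ and
$M$.
\end{theorem}

\proof Restrict the code points $c_1\le\cdots\le c_M$ to multiples of $1/n$.
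This increases the best cumulative distortion by at most $1$ and leaves
$N\le(n+1)^M$ codes. For a random variable $X$ in $[0,1]$, let
$u(\theta)=\E(X-\theta)_+$. Then
\begin{equation}\label{eq:path}
\E\min_j(X-c_j)^2=\E X^2+c_1^2-2c_1u(0)
-2\sum_{j=1}^{M-1}(c_{j+1}-c_j)\,u\Bigl(\frac{c_j+c_{j+1}}2\Bigr).
\end{equation}
The coefficients of the values of $u$ have absolute sum at most $2$. To
construct a net it is therefore enough to approximate the number $\E X^2$ and
the function $u$.

We use the standard approximation of convex functions (cf.\ Bronshtein
\cite{Bro76}). The slopes of $u$ lie in $[-1,0]$. For an integer $k\ge2$, cut
$[0,1]$ into at most $2k$ intervals of length at most $1/k$, inside each of
which the slope varies by at most $1/k$. Take one supporting line inside each
interval. Their maximum is within $k^{-2}$ of $u$. Round the coefficients of
these lines, and $\E X^2$, to multiples of $k^{-2}$. Substituting in
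(\ref{eq:path}) yields a $Ck^{-2}$-net described by $Ck\ln k$ bits. Hence
\begin{equation}\label{eq:entropy}
H(\eps)\le C\eps^{-1/2}\ln(1/\eps),\qquad
\oH(\eps)\le C\eps^{-1/2}\ln(1/\eps)\qquad(0<\eps\le1/2).
\end{equation}
Theorem~\ref{th:main} with $\eps=n^{-2/9}/2$ gives the regret bound.

For the complexity, view a quantizer as a path through the vertices $(j,c_j)$
of an acyclic graph with $O(Mn^2)$ edges, as in \cite{GyLiLu04}. By
(\ref{eq:path}), both the losses and the net points are additive along paths.
Thus $p_t$, $q_t$, and $p_t^2/q_t$ are proportional to products of edge
weights. For such weights, dynamic programming gives normalizing constants,
edge probabilities, and samples in time linear in the number of edges; see
Takimoto and Warmuth \cite{TaWa03} and Gy\"orgy \emph{et al.}\
\cite[proof of Theorem~2]{GyLiLuOt07}. This yields $D_t$, $\chi_t$, and all
likelihood ratios. Each of the at most $2Jn$ pieces needs $O(n^3)$ candidates
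on average. \qed

\section{A scheme for public randomization}
\label{sec:public}

In the public model the source can read the tape. We then let the decoder run
exponential weighting on approximate cumulative losses, an idea that goes back
to \cite{LiLu01}.

\begin{theorem}\label{th:public}
For every finite class there is a scheme such that, for every source in the
public model,
\[
\frac1n\Reg_n\le C\left(\frac{J\,\oH(1/2)\ln N}{n}\right)^{1/3}.
\]
For scalar quantization this gives
$\frac1n\Reg_n\le C(M\ln^2n)^{1/3}n^{-1/3}$.
\end{theorem}

\proof At each checkpoint $t>0$, put in the queue only the index of $v_t$,
chosen as in step (a) with $\eps=1/2$. The message lengths are known in
advance, so no headers are needed. The messages occupy at most $n\oH(1/2)/B$
rounds.

In any other round $t$, with last checkpoint $r$, both parties know
$\widetilde L=\sum_sb_sv_s$, where $s$ runs over the positive terms of
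$r,r^-,\ldots$. This vector is within $JB/2+B\le JB$ of $\sum_{s<t}\ell_s$.
Using $U_t$, they draw a code with probability proportional to
$e^{-\eta\widetilde L(i)}$. Given the past, this code is independent of $x_t$.

Each of these probabilities is at least $e^{-2\eta JB}$ times the one assigned
by exact exponential weighting, so the expected losses differ by at most
$2\eta JB$. Exact weighting has regret at most $\eta^{-1}\ln N+\eta n/8$ on
every sequence \cite[Theorem 2.2]{CeLu06}. Therefore
\[
\Reg_n\le\frac{\ln N}\eta+3\eta JBn+\frac{n\oH(1/2)}B.
\]
Optimize $\eta$ and take $B$ within a factor of two of
$(n\oH(1/2)^2/(J\ln N))^{1/3}$. The claim is trivial if this number lies
outside $[1,n]$. The second statement follows from (\ref{eq:entropy}). \qed

\section{Lower bounds}
\label{sec:lower}

In this section we show that the exponents in the three preceding theorems
cannot be improved. The bounds hold for all coding schemes, including those
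that do not use the reference quantizers.

\begin{theorem}\label{th:lower}
Consider scalar quantization with $M=2$. There are absolute constants $c>0$,
$k_0$, and $n_0$ such that the following hold for $n\ge n_0$.
\begin{itemize}
\item[(i)] For each integer $k$ with $k_0\le k\le n^{1/9}$ there is a class of
$k$ quantizers such that, for every scheme, some source in the hidden model
gives $\frac1n\Reg_n\ge c\sqrt{k/n}$. For the class of all two-level
quantizers, some source gives $\frac1n\Reg_n\ge cn^{-4/9}$.
\item[(ii)] There is a class of two quantizers such that, for every scheme,
some source in the public model gives $\frac1n\Reg_n\ge cn^{-1/3}$.
\end{itemize}
\end{theorem}

We start from a distribution with many optimal quantizers and perturb their
distortions by secret random signs. Every nat of information about the signs
costs the system a constant amount of distortion. The source also cancels
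whatever part of the signs can be inferred from the outputs.

It is convenient to rescale $[0,1]$ to $[-2,2]$, which multiplies the regret by
$16$. Write a pair of code points as $\theta\pm r$ with $r\ge0$. Its nearest
neighbor distortion at $x$ is $(|x-\theta|-r)^2$.

Consider the law with density $\frac12(1+x^2)^{-3/2}$ on $[-3/4,3/4]$ and
atoms of mass $1/5$ at $\pm2$. It has mean zero, and
$\psi(\theta)=\E|X-\theta|$ is given by
\[
\psi(\theta)=\begin{cases}\sqrt{1+\theta^2}&\text{if }|\theta|\le3/4,\\
(4+3|\theta|)/5&\text{if }3/4\le|\theta|\le2.\end{cases}
\]
For $k\ge2$ let $\Delta=3/(2(k+1))$, and put
\[
\theta_i=-\tfrac34+i\Delta,\qquad r_i=\sqrt{1+\theta_i^2},\qquad
i=0,\ldots,k+1.
\]
The reference class consists of the quantizers $\theta_i\pm r_i$,
$1\le i\le k$. Define
\[
\phi(\theta)=\Delta^2\sin^2\frac{\pi(\theta-\theta_0)}\Delta\,
\mathbf 1_{\{|\theta|\le3/4\}},\qquad
\zeta_\lambda(\theta)=\sum_{i=1}^k\lambda_i\frac{\Delta^2}{2r_i}
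\cos^2\frac{\pi(\theta-\theta_i)}{2\Delta}\,
\mathbf 1_{\{|\theta-\theta_i|\le\Delta\}},
\]
where $\lambda\in[-1/25,1/25]^k$. We set $\lambda_0=\lambda_{k+1}=0$. Both
functions are continuously differentiable and vanish outside $[-3/4,3/4]$.
Almost everywhere, $|\phi''|\le20$ and
$|\zeta_\lambda''|\le5\|\lambda\|_\infty$.

Since $\psi''>1/2$ on $(-3/4,3/4)$, adding $(\zeta_\lambda-\phi/100)''/2$ to
the density above gives a probability law $\mu_\lambda$. It has mean zero, the
same two atoms, and density at most $1$ elsewhere. Under $\mu_\lambda$,
\[
\E|X-\theta|=\psi_0(\theta)+\zeta_\lambda(\theta),\qquad
\text{where }\psi_0=\psi-\phi/100.
\]
Consequently,
\begin{equation}\label{eq:dist}
\E(|X-\theta|-r)^2=\E X^2-1+\cE(\theta,r)-2r\zeta_\lambda(\theta),
\end{equation}
where
\[
\cE(\theta,r)=(r-\psi_0(\theta))^2+1+\theta^2-\psi_0(\theta)^2.
\]
Note that $\cE(\theta_i,r_i)=0$, $\zeta_\lambda'(\theta_i)=0$, and
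$2r_i\zeta_\lambda(\theta_i)=\Delta^2\lambda_i$ for $0\le i\le k+1$.

For $z\in[-2,2]$, let $\iota(z)\in\{0,\ldots,k+1\}$ be the index of a point
$\theta_i\pm r_i$ nearest to $z$. The next lemma shows that a single
reproduction identifies a nearly optimal pair of code points.

\begin{lemma}\label{le:geometry}
Let $\theta\pm r\in[-2,2]$, let $z$ be either of these points, and write
$\cE=\cE(\theta,r)$ and $j=\iota(z)$. Then $\cE\ge0$ and
\begin{gather*}
|\theta-\theta_j|+|r-r_j|\le C\sqrt\cE,\qquad
|\zeta_\lambda'(\theta)|\le C\sqrt\cE,\\
|2r\zeta_\lambda(\theta)-\Delta^2\lambda_j|
\le C\|\lambda\|_\infty\bigl(\cE+\Delta^2\sqrt\cE\bigr).
\end{gather*}
\end{lemma}

\proof Let $\theta_i$ be a grid point nearest to $\theta$. If $|\theta|\le3/4$,
then
\[
1+\theta^2-\psi_0^2=(\psi+\psi_0)\frac{\phi}{100}\ge\frac\phi{100}
\ge\frac{(\theta-\theta_i)^2}{25}.
\]
Otherwise
$1+\theta^2-\psi_0^2=\frac{16}{25}(|\theta|-\frac34)^2
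=\frac{16}{25}(\theta-\theta_i)^2$. The function $\psi_0$ is $1$-Lipschitz and
$\psi_0(\theta_i)=r_i$. It follows that
$s:=|\theta-\theta_i|+|r-r_i|\le C\sqrt\cE$.

The point $z$ is within $s$ of some $a\in\{\theta_i\pm r_i\}$, and hence within
$s$ of some $a'\in\{\theta_j\pm r_j\}$. These points satisfy
$|a|,|a'|\ge1/2$, $\theta_i=(a-1/a)/2$, and $\theta_j=(a'-1/a')/2$. Therefore
\[
|r_i-r_j|\le|\theta_i-\theta_j|\le\tfrac52|a-a'|\le5s,
\]
which proves the first inequality. The other two follow by Taylor expansion
at $\theta_j$, using $\zeta_\lambda'(\theta_j)=0$, $r\le2$, and
\[
2r\zeta_\lambda(\theta)-\Delta^2\lambda_j
=2r\bigl(\zeta_\lambda(\theta)-\zeta_\lambda(\theta_j)\bigr)
+\frac{r-r_j}{r_j}\,\Delta^2\lambda_j.
\]
\qed

Now fix a scheme, an integer $1\le K\le n$, and an amplitude $0<a\le1/50$. We
define the source as follows. Take $K$ consecutive blocks of
$b=\lfloor n/K\rfloor$ rounds, and draw independent uniform sign vectors
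$\sigma^1,\ldots,\sigma^K\in\{-1,1\}^k$. By the \emph{output} of round $t$ we
mean $(y_t,\hat x_t)$ in the hidden model and $(y_t,\hat x_t,U_t)$ in the
public model. For $t$ in block $j$, let $\cG_t$ be generated by
$\sigma^1,\ldots,\sigma^{j-1}$ and the outputs before round $t$. The source
draws $x_t$ from $\mu_{\lambda^t}$ using fresh randomness, where
\[
\lambda^t=a(\sigma^j-\hat\sigma_t),\qquad
\hat\sigma_t=\E[\sigma^j\mid\cG_t].
\]
This is a valid recursive definition, because the conditional expectation
involves only the rules for earlier rounds. After the last block,
$\lambda^t=0$.

Let $\hat\sigma_t^+$ be the conditional mean of $\sigma^j$ given $\cG_t$ and the
output of round $t$. Let $\bar\sigma^j$ be its value in the last round of block
$j$, and put $\Sigma=\sum_j\E\|\bar\sigma^j\|_2^2$.

The two reproductions available in round $t$, written $\Theta_t\pm R_t$, are
determined by $y_0,\ldots,y_{t-1}$ and $U_0,\ldots,U_t$. Define
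\[
\cE_t=\cE(\Theta_t,R_t),\qquad
\kappa_t=(x_t-\hat x_t)^2-(|x_t-\Theta_t|-R_t)^2,\qquad
m=\E\sum_t(\cE_t+\kappa_t).
\]
Both terms are nonnegative. The first is the cost of using unsuitable code
points, and the second is the cost of not choosing the nearer one. The next
lemma shows that information has to be paid for in one of these two ways.

\begin{lemma}\label{le:information}
In both models, $\Sigma\le Cm$.
\end{lemma}

\proof Write $\sigma$, $y$, and $U$ for the whole sequences, and $I$ for mutual
information. By Pinsker's inequality and the independence of the signs,
\[
\tfrac12\E\|\bar\sigma^j\|_2^2\le I(\sigma^j;y,U,\sigma^1,\ldots,\sigma^{j-1}).
\]
Since $\sigma$ and $U$ are independent, the chain rule gives
\[
\tfrac12\Sigma\le I(\sigma;y,U)=\sum_tI(\sigma;y_t\mid y_0,\ldots,y_{t-1},U).
\]
Let $\cH_t$ be generated by $\sigma$, $U$, and $x_0,\ldots,x_{t-1}$, and let
$P_t$ be the law of $y_t$ given $\cH_t$. The $t$th term is at most
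$\E\,\KL(P_t\,\|\,\pi_t)$ for any distribution $\pi_t$ determined by
$y_0,\ldots,y_{t-1}$ and $U$. It suffices to choose $\pi_t$ so that
\begin{equation}\label{eq:kl}
\KL(P_t\,\|\,\pi_t)\le C(\cE_t+\bar\kappa_t),\qquad
\text{where }\bar\kappa_t=\E[\kappa_t\mid\cH_t].
\end{equation}

If $R_t<1/2$ or $|\Theta_t|>1$, then $\cE_t\ge c$ by Lemma~\ref{le:geometry},
and the uniform distribution will do.

Otherwise let $\pi_t$ assign to the symbol decoded as $\Theta_t-R_t$ the
probability $(1+\psi_0'(\Theta_t))/2\in[1/5,4/5]$. This differs from
$\PP[x_t\le\Theta_t\mid\cH_t]$ by
$|\zeta'_{\lambda^t}(\Theta_t)|/2\le C\sqrt{\cE_t}$. If the encoder chooses the
farther code point, then
$\kappa_t=4R_t|x_t-\Theta_t|\ge2|x_t-\Theta_t|$. By the density bound and
Markov's inequality, the conditional probability of this is at most
$2s+\bar\kappa_t/(2s)$ for every $0<s\le1$, and hence at most
$2\sqrt{\bar\kappa_t}$. So $P_t$ and $\pi_t$ differ by at most
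$C\sqrt{\cE_t}+2\sqrt{\bar\kappa_t}$. Bounding the relative entropy by the
$\chi^2$-divergence gives (\ref{eq:kl}). \qed

If little is paid, the cumulative perturbations
$\Lambda_i=\sum_t\lambda_i^t$ drift apart. Note that $\E\Lambda_i=0$.

\begin{lemma}\label{le:drift}
There is an absolute constant $c_1>0$ such that, if $m\le c_1Kk$, then
$\E|\Lambda_i-\Lambda_{i'}|\ge can/\sqrt K$ for some
$i,i'\in\{1,\ldots,k\}$.
\end{lemma}

\proof By Lemma~\ref{le:information} we can choose $c_1$ so that
$\Sigma\le Kk/8$. Let $i\ne i'$ be two indices with the smallest values of
$\sum_j\E(\bar\sigma_i^j)^2$. These two values add up to at most
$2\Sigma/k\le K/4$.

Let $Y_j$ be the average of $(\lambda^t_i-\lambda^t_{i'})/a$ over block $j$.
The $Y_j$ are bounded by $4$, and they are martingale differences with respect
to the $\sigma$-fields $\cG_t$ at the starts of the blocks. We have
$\E(\sigma_i^j-\sigma_{i'}^j)^2=2$, and
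$\E\hat\sigma_{t,i}^2\le\E(\bar\sigma_i^j)^2$ for $t$ in block $j$. The
inequality $(u-v)^2\ge u^2/2-v^2$ therefore gives
\[
\E Y_j^2\ge1-2\E(\bar\sigma_i^j)^2-2\E(\bar\sigma_{i'}^j)^2.
\]
Thus $Y=\sum_jY_j$ satisfies $\E Y^2\ge K/2$, while $\E Y^4\le CK^2$ by
Lemma~\ref{le:azuma} in the Appendix. H\"older's inequality yields
$\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge c\sqrt K$. Finally,
$\Lambda_i-\Lambda_{i'}=abY$ and $b\ge n/(2K)$. \qed

\proofof{Theorem~\ref{th:lower}} Applying (\ref{eq:dist}) conditionally on
$\cH_t$ shows that the expected distortion of the scheme is
\[
\E\sum_t(x_t^2-1)+m-G,\qquad\text{where }
G=\E\sum_t2R_t\zeta_{\lambda^t}(\Theta_t).
\]
By the same identity, the distortion of the $i$th reference quantizer is
$\sum_t(x_t^2-1)-\Delta^2\Lambda_i$ plus a martingale with increments bounded
by an absolute constant. The mean absolute value of this martingale is at most
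$C\sqrt n$. For any pair of indices,
$\E\max\{\Lambda_i,\Lambda_{i'}\}=\frac12\E|\Lambda_i-\Lambda_{i'}|$. Comparing
with the better of two quantizers and using Lemma~\ref{le:drift}, we obtain
\begin{equation}\label{eq:lower}
\Reg_n\ge m-G+c_2a\Delta^2\frac n{\sqrt K}\,\mathbf 1_{\{m\le c_1Kk\}}
-C\sqrt n,
\end{equation}
where $c_2>0$ is an absolute constant.

Consider first the public model. There $(\Theta_t,R_t)$ is determined by
$\cG_t$ and $U_t$, and $U_t$ is independent of $\sigma$ and the past. So
$\E[\lambda^t\mid\cG_t,U_t]=0$. Since $\zeta_\lambda$ is linear in $\lambda$,
we get $G=0$. Taking $k=2$, $a=1/50$, and $K=\lceil n^{2/3}\rceil$ in
(\ref{eq:lower}) gives $\Reg_n\ge cn^{2/3}-C\sqrt n$. This proves (ii).

In the hidden model, the index $\iota(\hat x_t)$ is determined by the output of
round $t$. Conditioning on this output and on $\cG_t$ gives
\[
\E\lambda^t_{\iota(\hat x_t)}\le a\,\E\|\hat\sigma_t^+-\hat\sigma_t\|_2.
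\]
Within block $j$, the vectors $\hat\sigma_t^+-\hat\sigma_t$ are the increments
of a martingale ending at $\bar\sigma^j$. By orthogonality and the
Cauchy--Schwarz inequality, the sum over $t$ of the right-hand side is at most
$a\sqrt{n\Sigma}$. Since $\|\lambda^t\|_\infty\le2a$,
Lemmas~\ref{le:geometry} and~\ref{le:information} give
\[
G\le a\Delta^2\sqrt{n\Sigma}+Ca\bigl(m+\Delta^2\sqrt{nm}\bigr)
\le C_2a\bigl(m+\Delta^2\sqrt{nm}\bigr)
\]
with an absolute constant $C_2$.

Put $\Gamma=\sqrt{kn}$ and $K=\lceil\sqrt{n/k}\,\rceil$, so that $Kk\ge\Gamma$
and $n/\sqrt K\ge\frac12\sqrt{n\Gamma}$. Define $a$ by
$a\Delta^2=\tau\sqrt{\Gamma/n}$, where $\tau\le\min\{1/50,1/(2C_2)\}$ is a
constant to be chosen. Since $1/\Delta\le k$ and $k\le n^{1/9}$,
\[
a\le\tau k^2(k/n)^{1/4}\le\tau,
\]
so the amplitude is admissible. Moreover,
\[
G\le\frac m2+C_2\tau\sqrt{\Gamma m}\le\frac{3m}4+C_2^2\tau^2\Gamma.
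\]
Treating the cases $m>c_1Kk$ and $m\le c_1Kk$ separately in (\ref{eq:lower}),
we get
\[
\Reg_n\ge\Bigl(\min\Bigl\{\frac{c_1}4,\frac{c_2\tau}2\Bigr\}
-C_2^2\tau^2\Bigr)\sqrt{kn}-C\sqrt n.
\]
The coefficient of $\sqrt{kn}$ is positive for a small enough absolute
constant $\tau$. The last term is absorbed when $k\ge k_0$. This proves the
first claim of (i). The second follows with $k=\lfloor n^{1/9}\rfloor$, since
enlarging the reference class can only increase the regret. \qed

\section{Conclusions}

We have studied zero-delay lossy coding of a source that reacts to the
behavior of the system. With hidden randomization, the minimax normalized
regret of two-level scalar quantization is $n^{-4/9}$ up to logarithmic
factors. The same upper bound holds, in polynomial time, for any fixed number
of levels. The rate is strictly worse than for fixed sequences, and strictly
better than the rate $n^{-1/3}$ that is optimal under public randomization.
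For finite classes, an adaptive source leaves the exponent of $n$ unchanged but
makes the dependence on the number of codes polynomial.

Some questions remain. The logarithmic factors have not been optimized, all
bounds are in expectation, and the lower bounds have been proved only for
$M=2$. The scheme uses a long shared secret, and we do not know how the rate
passes from $n^{-1/3}$ to $n^{-4/9}$ as the length of the secret grows.

\section{Appendix}

We use two standard inequalities; see, for example, the appendix of
\cite{CeLu06}.

\begin{lemma}\label{le:bernstein}
(Bernstein's inequality.) Let $\xi_1,\ldots,\xi_b$ be independent, with
$|\xi_i-\E\xi_i|\le h$ and $\sum_i\mathrm{Var}\,\xi_i\le v$. Then, for all
$x>0$,
\[
\PP\Bigl[\sum_i(\xi_i-\E\xi_i)>\sqrt{2vx}+\tfrac23hx\Bigr]\le e^{-x}.
\]
\end{lemma}

\begin{lemma}\label{le:azuma}
(The Hoeffding--Azuma inequality.) If $Y$ is a sum of $K$ martingale
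differences bounded in absolute value by $h$, then
$\PP[|Y|>x]\le2e^{-x^2/(2Kh^2)}$ for all $x>0$. By integration,
$\E Y^4\le16K^2h^4$.
\end{lemma}

\end{document}
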